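# Sharp Growth of the Exact Penalty Parameter for Localization of Bounded-Degree Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishijima and Nakata localize $m$ sensors by minimizing a function of two copies $U,V$ of the unknown positions, coupled by the penalty $\frac\gamma2\|U-V\|_F^2$. Their guarantee that $U=V$ requires $\gamma$ of order $\sqrt m$ when the initial loss is proportional to $m$. We determine how far this order can be lowered for radio networks with bounded degree and bounded true and measured edge lengths. A penalty of order $m^{1/3}$ in the plane, or $m^{4/9}$ in space, forces $U=V$ at every stationary point. Neither exponent can be reduced. On grids with corner anchors and arbitrarily small measurement errors, a penalty of the same order can fail at global minimizers and along runs of block coordinate descent. Stationary points with $U\ne V$ occur at this order even for uniquely localizable networks without errors. For bounded-degree networks that need not obey a radio range, the order $\sqrt m$ is optimal.

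## 1 Preliminaries

### 1.1 Introduction

In sensor network localization (SNL), the positions of sensors $1,\dots,m$ in $\mathbb R^d$ are sought from known anchor positions $a_k$ and measured distances $d_{ij}\ge0$, $ij\in E$. The edge set $E$ consists of sensor–sensor and sensor–anchor pairs. Throughout, $d\in\{2,3\}$, and every sensor is joined to an anchor by a path.

Starting from the Burer–Monteiro factorization [2], Nishijima and Nakata [7] introduced two position matrices $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_m)$. With $u_k=v_k=a_k$ for anchors, their problem is

$$
\begin{aligned}
\min\quad F(U,V;\gamma)&:=\frac\gamma2\|U-V\|_F^2+f(U,V),\\
f(U,V)&:=\frac12\sum_{ij\in E}\big((u_i-u_j)^\top(v_i-v_j)-d_{ij}^2\big)^2 .
\end{aligned}\tag{1}
$$

Their block coordinate descent (BCD) method minimizes $F$ exactly over $u_1,\dots,u_m,v_1,\dots,v_m$ in cyclic order. They proved that its iterates are bounded and accumulate only at stationary points of $F$. They also proved that these accumulation points satisfy $U=V$ if $U^{(0)}=V^{(0)}$ and

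$$
\gamma>\frac12\sqrt{2f(U^{(0)},V^{(0)})}\ \max_i\sqrt{4|E_{\rm ss}[i]|+|E_{\rm sa}[i]|},\tag{2}
$$

where $E_{\rm ss}[i]$ and $E_{\rm sa}[i]$ are the sensors and anchors adjacent to $i$. Condition (2) collects the errors of the whole network, so it grows like $\sqrt m$ when the degree and the error per edge are fixed. The experiments in [7] start from a value 200 times smaller. This raises the question of what growth is actually necessary.

The same penalty has been studied for other factorizations. Zhu *et al.* [10] gave a sufficient value for symmetric nonnegative matrix factorization, and Hu and Kwok [5] used the penalty in low-rank matrix learning. Yang *et al.* [9] treated a general regularized model, but their condition involves the stationary point under examination. Hu [4] gave refined spectral conditions and the exact threshold for fully observed least squares. However, the general conditions in [4] also involve the point itself, a bound valid on a region, or the square root of the initial loss. We know of no earlier result that determines the worst-case growth in $m$ for problem (1).

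In this paper, we determine this growth for the radio-range model used in the experiments of [7], with bounded degree and edge lengths. The exponent is

$$
\beta:=\frac{2(d-1)}{3d}=\begin{cases}1/3&(d=2),\\4/9&(d=3).\end{cases}
$$

First, we show that a penalty of order $m^\beta$ forces $U=V$ at all stationary points (Theorems 1 and 2). Second, we show that this order is needed on a grid with small measurement errors, even for global minimizers (Theorem 3). Third, we show that it is needed for stationary points even when the distances are exact and the network is uniquely localizable (Theorem 4). Finally, we show that without the radio-range structure, (2) can be tight up to a constant factor (Proposition 2).

Our proofs start from the stationarity identity underlying (2) and use three classical ideas: reading residuals as equilibrium stresses [3], decomposing flows into cycles [1], and bounding energies by random paths [6]. Section 2 proves the upper bounds, Section 3 constructs the examples, and Section 4 lists the remaining questions.

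### 1.2 Notation

- A *node* is a sensor or an anchor. Its true position is $w_i$, with $w_k=a_k$ for anchors. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_1$ is the first coordinate vector.
- $\Delta$ is the largest degree of a sensor. The number $\ell>0$ is an upper bound on $d_{ij}$ and $\|w_i-w_j\|$ for all $ij\in E$.
- A network is a *radio network* if, for some $\rho>0$, two nodes that are not both anchors are adjacent exactly when their true distance is less than $\rho$.
- A value $\gamma>0$ is *exact* if every stationary point of $F(\cdot,\cdot\,;\gamma)$ satisfies $U=V$.
- For edges $e,e'$, let $r(e,e')$ be the least number of edges in a connected subgraph containing both, or $\infty$ if there is none. Thus $r(e,e)=1$. We put
$$\Lambda:=\max_{e\in E}\sum_{e'\in E}r(e,e')^{-4/3}.$$

## 2 Proposed threshold and analyses

### 2.1 Proposed threshold

Our first threshold applies to every network.

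**Theorem 1.** *Every $\gamma\ge960\,\Delta\ell^2|E|^{1/6}\Lambda^{1/2}$ is exact.*

In a radio network, few edges lie close to a given edge, which makes $\Lambda$ small.

**Theorem 2.** *For a radio network, every $\gamma\ge6000\,\Delta^2\ell^2m^\beta$ is exact.*

These thresholds do not involve the initial point. By the convergence result of [7], they give $U=V$ at every accumulation point of BCD from any start, including starts with $U^{(0)}\ne V^{(0)}$. The constants are not optimized, and the improvement over (2) is asymptotic.

The exponent has the following informal explanation. When $U=V$, an edge that is shorter than its measured length carries a bounded force. A region of diameter $R\approx m^{1/d}$ can therefore push with a total force of order $R^{d-1}$. A stretched edge with a large residual $\alpha$ carries a force of order $\alpha^{3/2}$. If one such edge balances the whole push, then $\alpha\approx m^\beta$. The difficulty in the proof is that compressive forces are no longer bounded when $U\ne V$.

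### 2.2 Analyses of the proposed threshold

Let $X=(U+V)/2$ and $Y=(U-V)/2$ have columns $x_i$ and $y_i$, and put $x_k=a_k$ and $y_k=0$ for anchors. For an edge $e$ oriented from $i$ to $j$, write $x_e=x_j-x_i$, and define $y_e$ and $w_e$ likewise. Then

$$
F=2\gamma\|Y\|_F^2+\frac12\sum_{e\in E}\alpha_e^2,\qquad \alpha_e:=\|x_e\|^2-\|y_e\|^2-d_e^2 .\tag{3}
$$

In particular,

$$
\|x_e\|\le d_e+\|y_e\|+\sqrt{|\alpha_e|},\tag{4}
$$

so $F$ is coercive. A point is stationary if and only if, for every sensor $i$,

$$
\sum_{j:\,ij\in E}\alpha_{ij}(x_i-x_j)=0,\qquad \sum_{j:\,ij\in E}\alpha_{ij}(y_i-y_j)=2\gamma y_i .\tag{5}
$$

Pairing the second equation with $y_i$ and summing gives

$$
\sum_e\alpha_e\|y_e\|^2=2\gamma\|Y\|_F^2\ge\frac\gamma\Delta\sum_e\|y_e\|^2 .\tag{6}
$$

The equality in (6) is the identity from which (2) is derived in [7].

Dividing all lengths by $\ell$ and $\gamma$ by $\ell^2$ only rescales $F$. We therefore take $\ell=1$ in the lemmas and proofs of this section. We first bound the total residual.

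**Lemma 1.** *If $\gamma\ge\Delta$, then every stationary point satisfies $\sum_e\alpha_e^2\le12|E|$.*

*Proof.* Pair the first equation in (5) with $x_i-w_i$, which vanishes at anchors, and sum over $i$. This gives

$$
\sum_e\alpha_e\|x_e\|^2=\sum_e\alpha_ex_e^\top w_e\le\sum_e\Big(\frac{\alpha_e^2}4+\|x_e\|^2\Big)\le\sum_e\Big(\frac{\alpha_e^2}4+|\alpha_e|+\|y_e\|^2+1\Big).
$$

By (3) and (6), the left side is at least $\sum_e(\alpha_e^2-|\alpha_e|+\|y_e\|^2)$. Hence

$$\frac34\sum_e\alpha_e^2\le\sum_e(2|\alpha_e|+1)\le\sum_e\Big(\frac{\alpha_e^2}2+3\Big).\qquad\square$$

The next lemma limits how much stress can concentrate on a set of edges. It is the main step.

**Lemma 2.** *Fix a stationary point and a set $H\subseteq E$. Let*

$$N:=\{e\notin H:\alpha_e<0,\ \|y_e\|\ge1\},\qquad D:=H\cup N.$$

*Then*

$$
\sum_{e\in D}\big(\alpha_e\|x_e\|^2-6|\alpha_e|\|x_e\|\big)\le36\sum_{e\in H}\|x_e\|\sum_{e'\in E}\frac{\sqrt{|\alpha_{e'}|}}{r(e,e')} .\tag{7}
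$$

*Proof.* Fix a unit vector $\nu$. Orient every edge so that, with $\xi_e:=\nu^\top x_e$, we have $\theta_e:=\alpha_e\xi_e\ge0$. By (5), the flow $\theta$ is conserved at every sensor. It thus becomes a circulation when all anchors are merged into one node.

A nonnegative circulation is a nonnegative combination of simple directed cycles [1, Section 3.5]. Consequently,

$$\theta_e=\sum_{C\ni e}\omega_C,\qquad\omega_C>0,$$

where each $C$ is a directed cycle of the original graph or a directed path between anchors. In both cases,

$$
\sum_{e\in C}\xi_e=\sum_{e\in C}\nu^\top w_e\le|C|,\qquad r(e,e')\le|C|\quad(e,e'\in C).\tag{8}
$$

Let $L:=\{e\notin D:|\xi_e|<2\}$. If $e\notin D$ and $\alpha_e<0$, then

$$
\|x_e\|^2+|\alpha_e|=\|y_e\|^2+d_e^2<2,\tag{9}
$$

so $e\in L$. Every edge of $C$ has $\theta_e>0$. It follows that the edges of $C$ outside $D\cup L$ have $\alpha_e>0$ and $\xi_e\ge2$.

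Put $h(C):=\sum_{e\in C\cap D}(\xi_e-2)$. By (8),

$$-|C|\ge\sum_{e\in C}(\xi_e-2)\ge h(C)-4|C\cap L|.$$

If $h(C)>0$, then at least a quarter of the edges of $C$ belong to $L$. In that case, (8) gives $\sum_{e'\in C\cap L}1/r(e,e')\ge1/4$ for every $e\in C$. Moreover, $\xi_e<0$ on $C\cap N$, so $h(C)\le\sum_{e\in C\cap H}\|x_e\|$. Therefore,

$$h(C)\le4\sum_{e\in H}\|x_e\|\sum_{e'\in C\cap L}\frac1{r(e,e')}.$$

This inequality also holds when $h(C)\le0$. Multiplying it by $\omega_C$ and summing over $C$, we obtain

$$
\sum_{e\in D}\big(\alpha_e\xi_e^2-2|\alpha_e\xi_e|\big)\le4\sum_{e\in H}\|x_e\|\sum_{e'\in L}\frac{|\alpha_{e'}\xi_{e'}|}{r(e,e')} .\tag{10}
$$

We now average over $\nu$, chosen uniformly on the unit sphere. The sets $H$ and $D$ do not depend on $\nu$. For $x\ne0$ and $z:=\min\{1,2/\|x\|\}$, the mean of $|\nu^\top x|\,\mathbf 1\{|\nu^\top x|<2\}$ is

$$\frac2\pi\|x\|\big(1-\sqrt{1-z^2}\big)\quad(d=2),\qquad\frac12\|x\|z^2\quad(d=3).$$

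Both values are at most $3/\|x\|$.

If $\alpha_e>0$, then $\|x_e\|\ge\sqrt{\alpha_e}$, so the mean of $|\alpha_e\xi_e|\,\mathbf 1\{e\in L\}$ is at most $3\sqrt{|\alpha_e|}$. For $\alpha_e<0$, the same bound follows from (9). The mean of the left side of (10) is at least $\sum_{e\in D}(\alpha_e\|x_e\|^2/d-2|\alpha_e|\|x_e\|)$. Multiplying the averaged inequality by $d\le3$ gives (7). $\square$

With these lemmas in hand, we prove the two theorems.

*Proof of Theorem 1.* Suppose that a stationary point has $Y\ne0$. Set

$$t:=\frac\gamma{12\Delta},\qquad H:=\{e:|\alpha_e|\ge t\},\qquad Q:=t\sum_{e\in E}\|y_e\|^2+\frac14\sum_{e\in H}\alpha_e^2 .$$

Then $t\ge80|E|^{1/6}\Lambda^{1/2}\ge80$, and $Q>0$ by (6).

Let $b_e$ be the summand on the left side of (7), with $b_e=0$ for $e\notin D$. We claim that

$$
b_e\ge(\alpha_e-11t)\|y_e\|^2+\tfrac14\alpha_e^2\,\mathbf 1\{e\in H\}.\tag{11}
$$

There are three cases.

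- If $e\notin D$, then (11) follows from $\alpha_e<t$.
- If $e\in N$, then $\|x_e\|^2\le2\|y_e\|^2$ and $\|x_e\|\le\sqrt2\|y_e\|^2$. Hence $b_e\ge-(2+6\sqrt2)t\|y_e\|^2$, which implies (11).
- If $e\in H$, we use $6|\alpha_e|\|x_e\|\le\alpha_e^2/2+18\|x_e\|^2$ and (3) to get
$$b_e\ge(\alpha_e-18)\|y_e\|^2+\tfrac12\alpha_e^2-19|\alpha_e|-18.$$
This implies (11) because $|\alpha_e|\ge t\ge80$.

By (6), $\sum_e\alpha_e\|y_e\|^2\ge12t\sum_e\|y_e\|^2$. Summing (11) therefore shows that the left side of (7) is at least $Q$.

For $e\in H$, we have $\|x_e\|\le\sqrt{2|\alpha_e|}+\|y_e\|$, and so

$$t^{3/2}\|x_e\|\le\sqrt2\,\alpha_e^2+\tfrac12\big(t^2+t\|y_e\|^2\big)\le2\alpha_e^2+t\|y_e\|^2 .$$

Thus $\sum_{e\in H}\|x_e\|\le8Qt^{-3/2}$. Hölder's inequality and Lemma 1 also give

$$\sum_{e'}\frac{\sqrt{|\alpha_{e'}|}}{r(e,e')}\le(12|E|)^{1/4}\Lambda^{3/4}.$$

Substituting these bounds into (7) and cancelling $Q$ yields $t^{3/2}\le544\,|E|^{1/4}\Lambda^{3/4}$. Since $80^{3/2}>544$, this contradicts the lower bound on $t$. $\square$

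*Proof of Theorem 2.* Fix an edge $e$ and an integer $k\ge1$. The ends of all edges $e'$ with $r(e,e')\le k$ have true positions in one cube of side $2k\rho$. Divide it into $(4k)^d$ cubes of side $\rho/2$. The sensors in a small cube are pairwise adjacent, so there are at most $\Delta+1$ of them. Since every edge has a sensor end, at most $Kk^d$ edges satisfy $r(e,e')\le k$, where $K:=2\cdot4^d\Delta^2$.

The $j$th smallest value of $r(e,\cdot)$ is therefore at least $(j/K)^{1/d}$. With $p:=4/(3d)\le2/3$, this gives

$$\Lambda\le K^p\sum_{j=1}^{|E|}j^{-p}\le3K^p|E|^{1-p}.$$

Using $|E|\le\Delta m$ and $p+\beta\le1$, we obtain

$$|E|^{1/6}\Lambda^{1/2}\le\sqrt3\,K^{p/2}|E|^\beta\le6\Delta m^\beta.$$

The claim now follows from Theorem 1. $\square$

### 2.3 Relationship to the square-root threshold

When $\Lambda$ is large, it is better to combine Lemma 1 with the argument of [7]. This removes the initial point from (2) but keeps the order $\sqrt m$.

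**Proposition 1.** *For any network, every $\gamma>\ell^2\sqrt{12\Delta|E|}$ is exact.*

*Proof.* Let $\ell=1$. Because $|E|\ge\Delta$, Lemma 1 applies. At a stationary point, (6) and the Cauchy–Schwarz inequality give

$$2\gamma\|Y\|_F^2\le2\sum_i\|y_i\|^2\sum_{j:\,ij\in E}|\alpha_{ij}|\le2\sqrt{12\Delta|E|}\,\|Y\|_F^2 .$$

Hence $Y=0$. $\square$

## 3 Worst-case examples

We now show that the orders in Theorem 2 and Proposition 1 are attained. Let $f^*:=\min_Xf(X,X)$, and call a minimizer a *least-squares solution*.

**Definition 1.** A value $\gamma>0$ *fails strongly* if both of the following hold.

(a) Every global minimizer of $F$ has $U\ne V$.

(b) There is an open set of matrices $W$, with a least-squares solution in its closure, such that BCD started at $(W,W)$ has $U\ne V$ at every accumulation point.

Because $F$ attains its minimum, a value that fails strongly is not exact.

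### 3.1 A grid with small measurement errors

On a set of integer points, the *grid graph* joins two points when their distance in the maximum norm is one. We give each edge the measured length equal to the Euclidean distance between these integer points.

Take the grid graph on $\{0,\dots,R\}^d$, with its $2^d$ corners as anchors, and let the true position of node $g$ be $(1+s)g$. We call this network $\mathcal G(R,s)$. All its distances are underestimated by the same factor $1/(1+s)$. For $0\le s\le0.09$, it is a radio network with $\rho=1.9$, $\Delta\le26$, $\ell=2$, and $m=(R+1)^d-2^d$.

**Theorem 3.** *For every $\sigma\in(0,0.09]$, there is $c>0$ with the following property. For all sufficiently large even $R$, there are $s\in(0,\sigma]$ and a numbering of the sensors of $\mathcal G(R,s)$ such that every $\gamma\in(0,cm^\beta]$ fails strongly. Moreover, $f^*\ge cm$.*

On these networks, the right side of (2) is $\Omega(\sqrt m)$ for every symmetric initial point. By Theorems 2 and 3, the supremum of the values that are not exact is $\Theta(m^\beta)$.

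The proof uses three lemmas. The first reduces strong failure to a large residual sum at one sensor.

**Lemma 3.** *If a least-squares solution $X^*$ has $A:=\sum_{j:\,1j\in E}\alpha_{1j}>2\gamma$, then $\gamma$ fails strongly.*

*Proof.* In $(X^*,X^*)$, replace $(u_1,v_1)$ by $(x_1^*-\delta,x_1^*+\delta)$. By (3), the value of $F$ becomes

$$f^*+(2\gamma-A)\|\delta\|^2+O(\|\delta\|^4).$$

This is below $f^*$ for all small $\delta\ne0$. Since $F\ge f^*$ whenever $U=V$, (a) follows.

Now let $W$ be $X^*$ with first column $x_1^*+\delta$. The first update from $(W,W)$ minimizes over $u_1$, and the candidate $x_1^*-\delta$ already gives a value below $f^*$. By continuity, this remains true in a neighborhood of $W$. Later updates do not increase $F$, so every accumulation point has $F<f^*$. Taking the union of these neighborhoods over small $\delta\neq0$ proves (b). $\square$

The second lemma obtains a large residual from a large optimal value.

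**Lemma 4.** *Consider a graph with at most eight anchors and all node degrees at most 26. Suppose that points $g_i$ satisfy $d_{ij}=\|g_i-g_j\|\le2$ on edges and $\|g_k\|\le2R$ at anchors. Let $\phi(s)$ be the value of $f^*$ when the true positions are $(1+s)g_i$. Fix $\sigma\in(0,1]$ and put $\kappa:=\phi(\sigma)/R$.*

*There are absolute constants $\kappa_0,c_0>0$ such that the following holds if $\kappa\ge\kappa_0$. For some $s\in(0,\sigma]$ with $\phi(s)\ge\phi(\sigma)/2$, and some numbering of the sensors, every $\gamma\in(0,c_0\kappa^{2/3}]$ fails strongly.*

*Proof.* Write $f_s(X)$ for $f(X,X)$ at parameter $s$. By (4), the minimizers of all $f_s$ with $s\in[0,\sigma]$ lie in one compact set. Hence $\phi$ is continuous. Also, $\phi(0)=0$.

Let $\mu:=\phi(\sigma)/(2\sigma)$, and let $s$ maximize $\phi(s)-\mu s$ on $[0,\sigma]$. The maximum is at least $\phi(\sigma)/2$, so $s>0$ and $\phi(s)\ge\phi(\sigma)/2$. If $0\le s'<s$ and $X'$ minimizes $f_{s'}$, then

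$$f_s(X')-f_{s'}(X')\ge\phi(s)-\phi(s')\ge\mu(s-s').$$

Let $s'\uparrow s$ along a sequence on which $X'$ converges. The limit $X^*$ minimizes $f_s$, and the mean value theorem gives

$$\frac{\kappa R}2\le\mu\le\partial_sf_s(X^*)=2\sum_{ik}\alpha_{ik}(a_k-x_i^*)^\top g_k .$$

The sum runs over at most 208 sensor–anchor edges. One of them therefore satisfies $|\alpha_e|\|x_e^*\|\ge\kappa/1664$.

At $X^*$, every edge has $\alpha_e\ge-4$ and $\|x_e^*\|^2\le\alpha_e+4$. For large $\kappa$, the selected edge thus has $\alpha_e\ge c_1\kappa^{2/3}$, with an absolute constant $c_1>0$. Give its sensor end the number 1. Then $A\ge c_1\kappa^{2/3}-100$, and Lemma 3 applies with $c_0=c_1/3$. $\square$

To bound the optimal value, we use random paths. Suppose that a random path from node $p$ to node $q$ always has measured length at most $M$ and uses only edges with $y_e=0$. Let $\pi_e$ be the probability that it contains $e$. Summing (4) along the path, taking expectations, and applying Hölder's inequality gives

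$$
\|x_q-x_p\|\le M+\Big(\sum_e\pi_e^{4/3}\Big)^{3/4}\Big(\sum_{e:\,\pi_e>0}\alpha_e^2\Big)^{1/4}.\tag{12}
$$

**Lemma 5.** *Let $R$ be even and $0<\epsilon\le1/2$. Suppose that a network contains the grid graph on the integer points of $[0,R]\times[0,\epsilon R]^{d-1}$, and that $y_e=0$ on its edges. Let $S$ be the sum of $\alpha_e^2$ over these edges. Then every node $q$ of this grid with $q_1=R$ satisfies*

$$\|x_q-x_0\|\le R\Big(1+4\epsilon+3\epsilon^{-1/2}(S/R^d)^{1/4}\Big).$$

*Proof.* Choose $\eta$ uniformly in $[0,\epsilon R]^{d-1}$, and take the polygonal line from $0$ through $(R/2,\eta)$ to $q$. At each integer value of the first coordinate, round the other coordinates down. All slopes have absolute value at most $2\epsilon\le1$, so this produces a path in the grid graph. Each of the last $d-1$ coordinates changes at most $2\epsilon R$ times. The measured length is therefore at most $(1+4\epsilon)R$.

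For $1\le j\le R/2$, the unrounded point with first coordinate $j$, or $R-j$, is uniform on a $(d-1)$-dimensional cube of side $2\epsilon j$. Hence the $j$th edge from either end equals any given edge with probability at most $(2\epsilon j)^{1-d}$. It follows that

$$\sum_e\pi_e^{4/3}\le2\sum_{j=1}^{R/2}(2\epsilon j)^{-(d-1)/3}\le3\epsilon^{-2/3}R^{(4-d)/3}.$$

Inequality (12) gives the claim. $\square$

*Proof of Theorem 3.* In $\mathcal G(R,\sigma)$, the anchors indexed by $0$ and $R\mathbf e_1$ are at distance $(1+\sigma)R$. Apply Lemma 5 to a least-squares solution with $\epsilon=\sigma/8$. This gives

$$\frac\sigma2\le3\epsilon^{-1/2}\big(2\phi(\sigma)/R^d\big)^{1/4}.$$

Thus $\phi(\sigma)\ge c'R^d$, where $c'>0$ depends only on $\sigma$. For large $R$, Lemma 4 applies with $\kappa\ge c'R^{d-1}$. Both assertions follow because $m=\Theta(R^d)$. $\square$

### 3.2 A uniquely localizable network without measurement errors

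A network with exact distances is *uniquely localizable* [8] if the true positions are the only solution of its distance equations, even when the sensors may lie in a higher-dimensional space. With exact distances, $\min F=0$, so every global minimizer has $U=V$. Nevertheless, the exponent in Theorem 2 does not improve.

**Theorem 4.** *There are $c>0$ and arbitrarily large uniquely localizable radio networks, with exact distances, $\Delta\le26$, and $\ell=2$, for which $\gamma=cm^\beta$ is not exact.*

*Proof.* The construction uses many partly folded chains that pull a block away from one anchor.

*Step 1: the network.* Let $R$ be a large multiple of 4, and put $b:=1.8$ and $J:=2000R$. The nodes are as follows.

- The *block* $B$ consists of sensors at the integer points of $[0,R]\times[0,R/2]^{d-1}$. Let $T$ be the set of $q\in B$ with $q_1=R$ and all coordinates even.
- Each $q\in T$ has a *chain* of nodes $q+jb\mathbf e_1$, $j=1,\dots,J$. The last is an anchor $a_q$, and the others are sensors.
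- Two sensors, the *twins*, lie at $-b\mathbf e_1$, and an anchor $a$ lies at $-2b\mathbf e_1$.

For $\rho=1.9$, the edges are those of the grid graph on $B$, the consecutive pairs on each chain starting from $q$, and the edges joining the twins to each other, to $0$, and to $a$. We have $|T|=(R/4+1)^{d-1}$ and $m=\Theta(R^d)$.

*Step 2: unique localizability.* Take a solution in any dimension. Consider the path along the first axis from $a$, through either twin, to $a_{R\mathbf e_1}$. Its length equals the distance between its anchors, so all its nodes are at their true positions.

Each unit cell of $B$ is a clique and is therefore realized congruently. Passing from cell to cell, we see that all block edges in the first coordinate direction have difference vector $\mathbf e_1$. Those in the other coordinate directions are orthogonal to $\mathbf e_1$.

Each $q\in T$ thus has first coordinate $R$. It also lies within distance $Jb$ of $a_q$, so it and its chain are at their true positions. Every other node of the face $q_1=R$ is the midpoint of two of its neighbors in $T$ and is also determined. This determines all of $B$.

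*Step 3: a folded chain.* Let $\psi(z):=(z^2-b^2)z$. For $p\in[0,1]$, the equation $\psi(z)=p$ has roots $z_+(p)\in[b,2]$ and $z_-(p)\in[-b,-1.5]$. On both intervals $0<\psi'<9$, so $z_\pm'\ge1/9$.

For an integer $k\in[0,J]$, put

$$\lambda(p):=(J-k)z_+(p)+kz_-(p).$$

As $k$ increases, $\lambda(1/2)$ falls from above $Jb$ to below zero in steps smaller than 4. Fix $k$ with $|\lambda(1/2)-Jb|\le4$. Because $\lambda'\ge J/9$,

$$
\lambda([1/4,3/4])\supseteq[Jb-50R,\ Jb+50R].\tag{13}
$$

Let $P:\mathbb R\to[0,1]$ be the inverse of $\lambda$, extended continuously by the constants 0 and 1. Define $\Psi(z):=2\int_0^zP$. On $[0,\infty)$, this function is nonnegative, continuously differentiable, and 2-Lipschitz.

*Step 4: a reduced problem.* Assume $\gamma\ge R^{d-2}$. Give the twins the values $(x,y)$ and $(x,-y)$ of $(x_i,y_i)$, and set $y_i=0$ at all other sensors. Let $E_0$ be the set of edges that are not on chains. We minimize

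$$G:=4\gamma\|y\|^2+\frac12\sum_{e\in E_0}\alpha_e^2+\sum_{q\in T}\Psi(\|a_q-x_q\|)$$

over $x$, $y$, and $(x_i)_{i\in B}$. A minimizer exists by (4). At this minimizer, put $\zeta:=\max_{q\in T}\|x_q-q\|/R$. Comparison with the true positions gives

$$4\gamma\|y\|^2+\frac12\sum_{e\in E_0}\alpha_e^2\le2|T|R\zeta\le2R^d\zeta .$$

In particular, $\|y\|\le R\zeta^{1/2}$, and $\sqrt{|\alpha_e|}\le\sqrt2R\zeta^{1/4}$ on $E_0$. Apply (4) to the two edges of a path from $a$ to $0$, and apply Lemma 5 with $\epsilon=1/2$. For $R\ge8$ and $q\in T$, we obtain

$$\|x_0\|\le R(1+2\zeta^{1/2}+3\zeta^{1/4}),\qquad\|x_q-x_0\|\le R(3+6\zeta^{1/4}).$$

Since $\|q\|\le2R$, it follows that $\zeta\le6+2\zeta^{1/2}+9\zeta^{1/4}$. Hence $\zeta\le50$.

By (13), $\|a_q-x_q\|=\lambda(p_q)$ for some $p_q\in[1/4,3/4]$. The unit vector $n_q$ from $x_q$ toward $a_q$ has first coordinate at least $(Jb-50R)/(Jb+50R)>1/2$.

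*Step 5: a stationary point of $F$.* Place the chain of $q$ by taking $k$ steps $z_-(p_q)n_q$ and $J-k$ steps $z_+(p_q)n_q$ from $x_q$. It ends at $a_q$. Each of its edges, oriented along the chain toward $a_q$, satisfies $\alpha_ex_e=p_qn_q$. Thus (5) holds at all chain sensors.

The chain contributes $-2p_qn_q$ to $\nabla_{x_q}F$, which is also the gradient of $\Psi(\|a_q-x_q\|)$. Hence $\nabla_{x_i}F=\nabla_{x_i}G=0$ on $B$. The second equation in (5) also holds on $B$, because the contributions of the twins cancel at $0$.

At the twins, the two $x$-gradients of $F$ are equal and sum to $\nabla_xG=0$. The two $y$-gradients are opposite, and their difference is $\nabla_yG=0$. We have therefore constructed a stationary point of $F$.

*Step 6: the factors differ.* Suppose that $y=0$. Let $\alpha$ and $\alpha'$ be the residuals of the edges from a twin to $a$ and to $0$, respectively. Both are at least $-4$. Summing the first equation in (5) over the block and the twins gives

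$$2\alpha(x-a)=\sum_{q\in T}p_qn_q .$$

Thus $|\alpha|\sqrt{\alpha+b^2}\ge|T|/16$. For large $R$, this implies $\alpha\ge c_2R^{2(d-1)/3}$, with an absolute constant $c_2>0$.

Moving $y$ from $0$ to $\delta$ changes $G$ by

$$(4\gamma-2\alpha-2\alpha')\|\delta\|^2+O(\|\delta\|^4).$$

For large $R$, this contradicts minimality if $\gamma\le c_2R^{2(d-1)/3}/3$. Hence no $\gamma$ in $[R^{d-2},\,c_2R^{2(d-1)/3}/3]$ is exact. Because $d-2<2(d-1)/3$, this interval contains $cm^\beta$ for a small fixed $c>0$ and all large $R$. $\square$

### 3.3 Networks without a radio range

The last example shows that the radio-range hypothesis cannot be removed from Theorem 2.

**Proposition 2.** *There are $c>0$ and arbitrarily large networks with $\Delta\le3$ and $\ell=2$ for which every $\gamma\in(0,c\sqrt m]$ fails strongly.*

*Proof.* Let $R$ be a large power of two. For $j=0,\dots,R$, let layer $j$ contain $m_j:=\min\{2^j,2^{R-j},R^3\}$ nodes, each with $g_i=j\mathbf e_1$. The first and last layers are single anchors.

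Join consecutive layers of equal size by a perfect matching. If their sizes differ, split the larger layer into pairs and join each pair to its own node in the smaller layer. Set $d_e=1$ on all edges. Then $\Delta\le3$ and $m\le R^4$.

Starting at the first anchor, repeatedly choose a forward edge uniformly at random. The $j$th edge of this path is uniform among at least $m_j$ edges, so

$$\sum_e\pi_e^{4/3}\le\sum_{j=1}^Rm_j^{-1/3}\le10.$$

At $s=1$, the anchors are at distance $2R$. Inequality (12) then gives $\phi(1)\ge R^4/2000$. Lemma 4 applies with $\sigma=1$ and $\kappa\ge R^3/2000$, and the claim follows from $R^2\ge\sqrt m$. $\square$

In these networks, the true positions give $f^*=O(m)$. The right side of (2) is therefore $O(\sqrt m)$ at failing initial points near a least-squares solution. Over all networks, condition (2) is thus optimal up to a constant factor.

## 4 Conclusion

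We determined the worst-case growth of the exact penalty parameter in problem (1), under bounds on the degree and on the true and measured edge lengths. For radio networks, the order is $m^{1/3}$ in the plane and $m^{4/9}$ in space. For general networks, it is $m^{1/2}$. The radio-network orders are attained by global minimizers under arbitrarily small measurement errors, and by stationary points when there are no errors.

Three questions remain. First, the constant in Theorem 2 is large, and we do not know the best dependence on $\Delta$. Both matter for a practical choice of $\gamma$. Second, we have not shown that the stationary points in Theorem 4 attract BCD, so a smaller penalty might suffice for local minimizers when the distances are exact. Finally, the errors in Theorem 3 are systematic, and independent random errors might lead to a smaller exponent.
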